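# Dimension-free quantum estimation of Hessians and higher derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum spectral method of Zhang and Shao [arXiv:2407.03833] estimates the Hessian of an analytic function of $d$ variables to entrywise accuracy $\varepsilon$ with $\widetilde O(d/\varepsilon)$ phase queries. They also proved a lower bound of $\widetilde\Omega(d)$. However, their hard functions grow with $d$ on the polydisc where the queries are made.

In this work, we ask what the cost is for a function of prescribed size, and we determine it up to logarithmic factors. For a function bounded by $1$ on the unit polydisc, the Hessian costs $\widetilde\Theta(\min\{\sqrt d/\varepsilon,\ \varepsilon^{-4/3}\})$ queries, where even the hidden factors are independent of $d$. For the $k$-th derivative tensor, $4/3$ is replaced by the Bohnenblust–Hille exponent $2k/(k+1)$. We obtain tight bounds for every bound $\kappa\ge1$ on the function, in every entrywise $\ell_q$-norm, and for the Hessian in operator norm. The algorithms query only real points, while the lower bounds allow complex ones. As an application, learning a bounded degree-$k$ polynomial on the Boolean cube to $L^2$-error $\varepsilon$ from a block-encoding takes $\widetilde\Theta(\min\{d^{k-1/2}/\varepsilon,\ \varepsilon^{-2k}\})$ queries.

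## 1 Introduction

Newton-type methods need second derivatives, and in a black-box setting these must be inferred from function values. Jordan [2] showed that a quantum computer can read all $d$ components of a gradient at once. Gilyén, Arunachalam and Wiebe [3] and Cornelissen [4] analyzed this idea for phase oracles, where accuracy has to be paid for in queries.

Zhang and Shao [1] turned to functions that are analytic on a complex polydisc. They estimate gradients with $\widetilde O(1/\varepsilon)$ queries and Hessians with $\widetilde O(d/\varepsilon)$ queries, and they show that $\widetilde\Omega(d)$ queries are needed for Hessians. To escape this bound, they assume that the Hessian is sparse.

Their analysis contains one more parameter, the supremum $\kappa$ of $|f|$ on the polydisc. It enters their upper bounds only through a logarithm, and their lower bound lets it grow polynomially in $d$. Yet a function supplied as a probability, an amplitude or a block-encoding is naturally bounded by $1$. This suggests a question that we have not found in the literature: *how does the cost of a derivative depend on the size of the function?* We show that $\kappa$ determines an effective dimension, and that further variables beyond this dimension are free. No sparsity is needed.

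### 1.1 Main results

Let $\mathcal F_d(\kappa)$ be the set of holomorphic functions on the open unit polydisc $\mathbb D^d$ that are real at real points and satisfy $|f|\le\kappa$. Write $D^kf(0)$ for the tensor of $k$-th partial derivatives at $0$. Throughout, $k\ge1$ is fixed, $d\ge k$, $\kappa\ge1$, and $0<\varepsilon\le c_k$ for a small constant $c_k$.

**Problem 1.1.** Given phase oracles on $\mathbb D^d$ for the real and imaginary parts of $f\in\mathcal F_d(\kappa)$, estimate $D^kf(0)$ to error $\varepsilon$ in a given norm, with probability at least $2/3$.

For a polydisc of radius $r$, replace $\varepsilon$ by $r^k\varepsilon$. Our first result concerns the max norm, which is the norm used in [1].

**Theorem 1.2** (from Theorems 4.2 and 6.4). *Let $n=\min\{d,(\kappa/\varepsilon)^{2/(k+1)}\}$. In the max norm, Problem 1.1 has query complexity*
$$\widetilde\Theta\big(n^{k-1}+n^{(k-1)/2}/\varepsilon\big).$$
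*The hidden factors are polylogarithmic in $\kappa/\varepsilon$ and independent of $d$. For $\kappa=1$, the complexity is $\widetilde\Theta(\min\{d^{(k-1)/2}/\varepsilon,\ \varepsilon^{-2k/(k+1)}\})$.*

The exponent $2k/(k+1)$ is the one in the Bohnenblust–Hille inequality [5]. For Hessians it is Littlewood's $4/3$ [6].

To treat other norms, put $\gamma=k/q$ for the entrywise $\ell_q$-norm with $1\le q\le\infty$. Put $\gamma=1/2$ for the operator norm when $k=2$. Define
$$\beta=\frac{k+1}{2}-\gamma,\qquad n=\begin{cases}\min\{d,(\kappa/\varepsilon)^{1/\beta}\}&\text{if }\beta>0,\\ d&\text{if }\beta\le0.\end{cases}\tag{1.1}$$

**Theorem 1.3** (from Theorems 4.3, 5.2 and 6.4). *In each of these norms, Problem 1.1 has query complexity*
$$\widetilde\Theta\big(n^{k-1}+n^{k-\beta}/\varepsilon\big),$$
*with hidden factors polylogarithmic in $n\kappa/\varepsilon$. In particular, the cost in $\ell_q$ is bounded independently of $d$ if and only if $q>2k/(k+1)$.*

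For Hessians, this gives the following bounds.

| Norm | Effective dimension $n$ | Queries | Queries for $\kappa=1$ |
|---|---|---|---|
| max | $\min\{d,(\kappa/\varepsilon)^{2/3}\}$ | $n+\sqrt n/\varepsilon$ | $\min\{\sqrt d/\varepsilon,\ \varepsilon^{-4/3}\}$ |
| operator | $\min\{d,\kappa/\varepsilon\}$ | $n/\varepsilon$ | $\min\{d/\varepsilon,\ \varepsilon^{-2}\}$ |
| Frobenius | $\min\{d,(\kappa/\varepsilon)^{2}\}$ | $n^{3/2}/\varepsilon$ | $\min\{d^{3/2}/\varepsilon,\ \varepsilon^{-4}\}$ |

The same results settle a learning problem.

**Theorem 1.4** (proved in Section 7). *Let $f:\{\pm1\}^d\to[-1,1]$ have degree at most $k$, and suppose that we are given a block-encoding of $\operatorname{diag}(f)$. Up to factors polylogarithmic in $1/\varepsilon$, the query complexity is*

- *$\min\{d^{(k-1)/2}/\varepsilon,\ \varepsilon^{-2k/(k+1)}\}$ for estimating all Fourier coefficients to error $\varepsilon$;*
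- *$\min\{d^{k-1/2}/\varepsilon,\ \varepsilon^{-2k}\}$ for learning $f$ to $L^2$-error $\varepsilon$.*

### 1.2 Summary of the key ideas

Consider the Hessian $H$ in the max norm, with $\kappa=1$. For a sign vector $y$, gradient estimation applied to $x\mapsto x^THy$ returns $Hy$ with independent Gaussian errors of size $\eta$. This costs $\widetilde O(1+1/\eta)$ queries. If $y$ runs over the rows of a Hadamard matrix, the errors average out, and an $n\times n$ block costs only $\widetilde O(n+\sqrt n/\varepsilon)$.

Boundedness of $f$ forces the Euclidean norms of the rows of $H$ to have a bounded sum. Hence only $O(n)$ rows are longer than $1/n$. We locate these by Fourier sampling and estimate their block as above. On every other row, a random $y$ produces a signal of size about $1/n$ or less. So about $(n\varepsilon)^{-2}$ products at noise level $1/n$ recover the remaining entries. The two costs $\sqrt n/\varepsilon$ and $1/(n\varepsilon^2)$ balance at $n=\varepsilon^{-2/3}$.

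For the lower bound, a random $n\times n$ matrix with entries of size $\varepsilon$ defines a bilinear form of size $O(\varepsilon n^{3/2})=O(1)$. This matrix encodes $n^2$ bits. After $T$ queries, the state is close to a polynomial of degree $O(T)$ in those bits. Counting dimensions gives $T=\Omega(n^2)=\Omega(\varepsilon^{-4/3})$.

### 1.3 Comparison with Zhang and Shao's algorithm

Both approaches reduce Hessians to gradients by polarization. They differ in three ways.

**Complexity.** Even for polynomially large $\kappa$, Theorem 1.2 improves the bound $\widetilde O(d/\varepsilon)$ of [1, Theorem 4.2] to $\widetilde O(d+\sqrt d/\varepsilon)$. At constant accuracy, it shows that the $\widetilde\Omega(d)$ barrier of [1, Proposition 6.2] requires $\kappa=\widetilde\Omega(d^{3/2})$.

**Oracles.** The spectral formula of [1] samples a complex circle and uses fractional powers of the oracle. We use real nodes with weights $\pm1$. Thus complex and fractional queries save at most polylogarithmic factors on $\mathcal F_d(\kappa)$.

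**Function classes.** The real-query lower bounds $\Omega(\sqrt d/\varepsilon)$ in [3] and $\Omega(d/\varepsilon)$ in [1, Proposition 6.6] do not conflict with our results. They use functions with a Gaussian factor, which are exponentially large on the polydisc.

### 1.4 Relevant previous results

Eskenazis and Ivanisvili [7] brought the Bohnenblust–Hille inequality into learning theory. They learn bounded degree-$k$ polynomials to $L^2$-error $\varepsilon$ from $O_k(\varepsilon^{-2k-2}\log d)$ classical examples. Classical lower bounds based on metric entropy appear in [8]. The closest predecessor of Theorem 1.4 is due to Arunachalam, Dutt, Escudero Gutiérrez and Palazuelos [9, Proposition 8]. They use $\exp(\widetilde O(k^{3/2}+k\log(1/\varepsilon)))$ block-encoding queries, independently of $d$. Theorem 1.4 identifies the optimal exponent of $\varepsilon$ for each fixed $k$.

Montanaro [10] proved that multilinear polynomials over a fixed finite field need $\Theta(d^{k-1})$ queries. Our term $n^{k-1}$ is the analogue of his bound. Recent work gives nearly linear or linear lower bounds for real matrix problems [11, 12], and polynomial lower bounds for Hamiltonian learning [13].

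Several of our tools have precedents. The averaging of unbiased gradient estimates comes from [14], and Gaussian phase estimation appears in [15]. Fourier sampling for relevant variables comes from [16]. The random-sign estimator follows [17], and the randomized range finder follows [18]. The dimension argument is that of [19, 20]. The proof of Lemma 3.1 adapts Chebyshev's construction of equal-weight quadratures.

### 1.5 Outline of the paper

Section 2 fixes the model, and Section 3 builds three subroutines. Sections 4 and 5 give the algorithms for entrywise norms and for the operator norm. Section 6 proves the lower bounds. Section 7 treats polynomials on the cube.

## 2 Preliminaries

**Notation.** Constants may depend on $k$ and $q$. In a lemma, $\widetilde O$ hides powers of the logarithms of $\kappa$, of the stated sizes, and of the inverse accuracies and failure probabilities. It never hides a separate dependence on $d$. The operator norm is written $\|\cdot\|$.

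### 2.1 Description of oracles

A query is the diagonal unitary
$$|z,w\rangle\mapsto e^{i\operatorname{Re}(wf(z))}|z,w\rangle,\qquad z\in\mathbb D^d.$$
The values $w\in\{0,\pm1,\pm i\}$ give the two oracles of [1], with inverses and controls. Our algorithms use only $w=\pm1$ and $z\in[-1/2,1/2]^d$. Our lower bounds allow every $|w|\le1$ and do not depend on how the query points are discretized.

Operations that do not involve $f$ are free. This includes measurements with real outcomes, which may be rounded to any sufficiently fine precision.

We use the usual amplification in a normed space. Suppose that a procedure has error at most $\delta$ with probability $2/3$. Run it $O(\log(1/\rho))$ times, and choose an output within $2\delta$ of more than half of the outputs. With probability $1-\rho$, such an output exists and has error at most $3\delta$.

### 2.2 Derivative tensors

Write $A=D^kf(0)$, viewed also as a symmetric $k$-linear form. For $\mathbf y=(y_2,\dots,y_k)$, define
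$$g_i(\mathbf y)=A(e_i,y_2,\dots,y_k),\qquad r_i=\Big(\sum_{i_2,\dots,i_k}A_{i,i_2,\dots,i_k}^2\Big)^{1/2}.$$
If the $y_l$ are independent uniform sign vectors, then $\mathbb E g_i^2=r_i^2$. Bonami's lemma [21, Chapter 9] gives $\mathbb E g_i^4\le9^{k-1}r_i^4$. The Hölder and Paley–Zygmund inequalities then give
$$\mathbb E|g_i|\ge3^{1-k}r_i,\qquad \Pr\big[|g_i|\ge r_i/2\big]\ge\tfrac9{16}\,9^{1-k}.\tag{2.1}$$

The second claim below is the classical mixed-norm inequality behind [5, 6].

**Lemma 2.1.** *For $x_1,\dots,x_k\in[-1,1]^d$, we have $|A(x_1,\dots,x_k)|\le k^k\kappa$. Moreover,*
$$\sum_i r_i\le K:=3^{k-1}k^k\kappa.$$

*Proof.* Apply Cauchy's inequality to the mixed derivative of $f(\sum_l\zeta_lx_l)$ on the polydisc $|\zeta_l|<1/k$. This gives the first claim. Taking $x_1$ to be the sign vector of $g(\mathbf y)$ gives $\sum_i|g_i(\mathbf y)|\le k^k\kappa$. Now average over $\mathbf y$ and use (2.1). ∎

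The Bohnenblust–Hille inequality [5] bounds the $\ell_p$-norm of the coefficients of a $k$-linear form, for $p=2k/(k+1)$, by a constant depending only on $k$ times its supremum on the cube. Hence
$$\|A\|_{p}=O(\kappa).\tag{2.2}$$

### 2.3 Gaussian matrices

Let $G$ be a $b\times s$ standard Gaussian matrix with $s\le b$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie in
$$\big[\sqrt b-\sqrt s-t,\ \sqrt b+\sqrt s+t\big],\tag{2.3}$$
see [22]. For a positive definite $b\times b$ matrix $\Sigma$, the $M^*$ bound [23, Theorem 9.4.2], applied to an ellipsoid, gives
$$\mathbb E\sup\big\{\|\Sigma^{1/2}v\|_2:\ \|v\|_2\le1,\ G^T\Sigma^{1/2}v=0\big\}=O\Big(\sqrt{\operatorname{tr}\Sigma/s}\Big).\tag{2.4}$$

## 3 Quantum subroutines for derivative tensors

### 3.1 A differentiation formula with unit weights

When $\kappa$ is large, the oracle determines $f$ only modulo $2\pi$. We therefore need a formula with integer weights.

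**Lemma 3.1.** *Let $N\ge k$ and $\lambda=N^{-2k}/2$. There are $a_1,\dots,a_N,b_1,\dots,b_N\in(-1,1)$ such that, for $0\le m\le N$,*
$$\sum_{j=1}^N(a_j^m-b_j^m)=\begin{cases}\lambda&\text{if }m=k,\\0&\text{otherwise.}\end{cases}$$

*Proof.* Let the $b_j$ be the roots of the Chebyshev polynomial $T_N$. Let $P$ be the polynomial part of the Laurent series of $T_N(z)\exp(-\lambda/(kz^k))$. With $\Delta h(z)=(h(z)-h(0))/z$, we have
$$P=\sum_{l\ge0}\frac{(-\lambda/k)^l}{l!}\,\Delta^{kl}T_N.$$
For $\deg h\le N$, the mean value theorem and Markov's inequality for polynomials give $\|\Delta h\|_\infty\le N^2\|h\|_\infty$ on $[-1,1]$. Thus $\|P-T_N\|_\infty\le e^{1/2}-1<1$. So $P$ alternates in sign at the $N+1$ extremal points of $T_N$, and it has $N$ roots $a_j\in(-1,1)$.

The two polynomials have the same leading term. As $z\to\infty$,
$$P(z)/T_N(z)=\exp\big(-\lambda/(kz^k)\big)+O(z^{-N-1}).$$
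Taking logarithms gives
$$-\sum_{m\ge1}\frac1{mz^m}\sum_j(a_j^m-b_j^m)=-\frac{\lambda}{kz^k}+O(z^{-N-1}).$$
Compare coefficients. The case $m=0$ is trivial. ∎

**Lemma 3.2** (Oracle construction). *Let $t\ge0$ and $y_2,\dots,y_k\in[-1,1]^d$. On any finite set of points $x\in[-1,1]^d$, the map $|x\rangle\mapsto e^{itA(x,\mathbf y)}|x\rangle$ can be implemented to error $\rho$ with*
$$O\Big((1+t)\log^{2k+1}\frac{\kappa(2+t)}{\rho}\Big)$$
*queries.*

*Proof.* Let $f_m$ be the homogeneous part of $f$ of degree $m$. For $u\in[-1/2,1/2]^d$, Cauchy's inequality gives $|f_m(u)|\le\kappa2^{-m}$. By Lemma 3.1, the function
$$F(u)=\sum_{j=1}^N\big(f(a_ju)-f(b_ju)\big)$$
satisfies $|F(u)-\lambda f_k(u)|\le2N\kappa2^{-N}$.

For $\xi\in\{\pm1\}^k$, put $u_\xi=(\xi_1x+\sum_{l\ge2}\xi_ly_l)/(2k)$. The polarization identity reads
$$\sum_\xi\xi_1\cdots\xi_k\,f_k(u_\xi)=k^{-k}A(x,\mathbf y).$$
Hence $\Phi(x)=\sum_\xi\xi_1\cdots\xi_kF(u_\xi)$ is a sum of $2^{k+1}N$ values of $\pm f$, and
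$$|\Phi(x)-\mu A(x,\mathbf y)|\le2^{k+1}N\kappa2^{-N},\qquad\mu=\lambda k^{-k}.$$

Set $R=\lfloor t/\mu\rfloor+1$ and $\theta=t/(R\mu)\in[0,1]$. We can apply the phase $e^{iR\Phi(\theta x)}$ with $2^{k+1}NR$ queries. Its exponent differs from $tA(x,\mathbf y)$ by at most $2^{k+1}NR\kappa2^{-N}$. Since $R=O((1+t)N^{2k})$, a suitable $N=O(\log(\kappa(2+t)/\rho))$ makes this at most $\rho$. ∎

### 3.2 Gradient estimation with Gaussian noise

**Lemma 3.3.** *Let $J\subseteq[d]$, $\eta>0$ and $y_2,\dots,y_k\in\mathbb R^d$, and put $w=\prod_l\|y_l\|_\infty$. With $\widetilde O(1+w/\eta)$ queries, we can sample within total variation distance $\rho$ of*
$$\big(g_i(\mathbf y)\big)_{i\in J}+\eta\,\mathcal N(0,I_J).$$
*The hidden factor is polylogarithmic in $|J|\kappa(2+w/\eta)/\rho$.*

*Proof.* The case $w=0$ is trivial, and otherwise we may rescale so that each $\|y_l\|_\infty=1$. Write $g=(g_i(\mathbf y))_{i\in J}$. Consider the unit vector
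$$\Psi_g(x)=\varphi(x)e^{ig\cdot x/\eta}\in L^2(\mathbb R^J),\qquad\varphi(x)=(2/\pi)^{|J|/4}e^{-\|x\|_2^2}.$$
The squared modulus of its Fourier transform is the density of $\mathcal N(g/\eta,I_J)$. So it suffices to prepare $\Psi_g$, measure in the Fourier basis, and multiply the outcome by $\eta$.

The mass of $\varphi^2$ outside $[-R,R]^J$ is at most $2|J|e^{-2R^2}$. A suitable $R=O(\sqrt{\log(|J|/\rho)})$ makes this at most $(\rho/10)^2$. Divide this cube into equal cells, and identify the normalized indicator of the cell centered at $c$ with a basis vector $|c\rangle$.

For a fine enough mesh, the normalization of $\sum_c\varphi(c)e^{ig\cdot c/\eta}|c\rangle$ is within $\rho/2$ of $\Psi_g$. The mesh can be chosen independently of $f$, since $\|g\|_1\le k^k\kappa$. Lemma 3.2, with $x=c/R$ and $t=R/\eta$, prepares this state to error $\rho/2$. The Fourier measurement restricts to a POVM on the span of the $|c\rangle$, and this POVM does not depend on $f$. ∎

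We call this a *measurement of $g(\mathbf y)$ on $J$ with noise $\eta$*. Our algorithms make $\operatorname{poly}(n\kappa/\varepsilon)$ measurements, on sets of size $\operatorname{poly}(n\kappa/\varepsilon)$. We choose $\rho$ so that their errors sum to at most $1/100$, and from now on we treat them as exact.

### 3.3 Finding the heavy coordinates

The next lemma removes the dependence on $d$.

**Lemma 3.4** (Screening). *Let $0<\tau\le\kappa$. With $\widetilde O(1+1/\tau)$ queries and probability at least $1-\rho$, we can find a set*
$$S\supseteq\{i:r_i\ge\tau\}\qquad\text{with}\qquad|S|=\widetilde O\big(\kappa/(\tau\rho)\big).$$

*Proof.* In one round, choose uniform sign vectors $\mathbf y$ and a uniform $t\in[0,2/\tau]$. Apply $e^{itA(x,\mathbf y)}$ to the uniform superposition over $x\in\{\pm1\}^d$, and then apply a Hadamard gate to each qubit. The result is
$$\bigotimes_{j=1}^d\big(\cos(tg_j)|0\rangle+i\sin(tg_j)|1\rangle\big).$$
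Measure this state, and mark the positions with outcome $1$. Position $j$ is marked with probability $\pi_j=\mathbb E\sin^2(tg_j)$. Since $\sin^2u\le|u|$, we have $\pi_j\le r_j/\tau$.

If $|g_j|\ge\tau/2$, then
$$\mathbb E_t\sin^2(tg_j)=\frac12-\frac{\sin(4g_j/\tau)}{8g_j/\tau}\ge\frac14.$$
By (2.1), $r_j\ge\tau$ therefore implies $\pi_j\ge9^{-k}$. By Lemma 2.1, there are at most $K/\tau$ such positions.

Run $R=\lceil9^k\ln(3K/(\tau\rho))\rceil$ rounds, and let $S$ be the set of all marked positions. The probability of missing a position with $r_j\ge\tau$ is at most $\rho/3$. Also $\mathbb E|S|\le RK/\tau$, so $|S|\le3RK/(\tau\rho)$ except with probability $\rho/3$. Finally, implement each phase by Lemma 3.2 with error $\rho/(3R)$. ∎

If a screened set exceeds its size bound, the algorithm aborts. All query bounds below thus hold in the worst case.

## 4 Quantum algorithms for entrywise estimation

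### 4.1 Estimating derivatives in the max norm

**Lemma 4.1** (Dense blocks). *Let $S\subseteq[d]$ with $|S|\le m$, and let $\sigma>0$. With $\widetilde O(m^{k-1}+m^{(k-1)/2}/\sigma)$ queries, we can obtain the entries of $A$ on $S^k$ with independent $\mathcal N(0,\sigma^2)$ errors.*

*Proof.* Take a Hadamard matrix $W$ of order $M\in[m,2m)$, and label $|S|$ of its columns by the elements of $S$. Let $w_a\in\{0,\pm1\}^d$ be row $a$ on those columns, extended by zero.

For each $\mathbf a=(a_2,\dots,a_k)\in[M]^{k-1}$, measure $g(w_{a_2},\dots,w_{a_k})$ on $S$ with noise $\eta=\sigma M^{(k-1)/2}$. Call the result $\hat g^{\mathbf a}$, and output
$$\hat A_{i,i_2,\dots,i_k}=M^{1-k}\sum_{\mathbf a}\hat g^{\mathbf a}_i\prod_{l=2}^kW_{a_l,i_l}.$$
The columns of $W$ are orthogonal. Hence these estimates are unbiased, with independent Gaussian errors of variance $M^{1-k}\eta^2=\sigma^2$. The cost is $M^{k-1}\cdot\widetilde O(1+1/\eta)$. ∎

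**Theorem 4.2.** *Let $n=\min\{d,(\kappa/\varepsilon)^{2/(k+1)}\}$. Then $A$ can be estimated to max-norm error $\varepsilon$ with $\widetilde O(n^{k-1}+n^{(k-1)/2}/\varepsilon)$ queries.*

*Proof.* If $n=d$, apply Lemma 4.1 with $S=[d]$ and $\sigma=\varepsilon/(C\sqrt{\log(2d)})$ for a large constant $C$. Otherwise, put
$$\tau=\kappa/n=\varepsilon n^{(k-1)/2}\ge\varepsilon.$$
Apply Lemma 3.4 with $\rho=1/100$ at thresholds $\tau$ and $\varepsilon$. Let $S$ be the first set, and let $J$ be the union of the two sets. This costs $\widetilde O(1/\varepsilon)$ queries and gives $|S|=\widetilde O(n)$ and $|J|=\widetilde O(\kappa/\varepsilon)$. There are three kinds of entries.

*Entries outside $J^k$.* Such an entry has an index $i\notin J$. By symmetry, its absolute value is at most $r_i<\varepsilon$. We output zero.

*Entries in $S^k$.* Apply Lemma 4.1 with $\sigma=\varepsilon/(C\sqrt{\log(2+|S|)})$. With probability $0.99$, all errors are at most $\varepsilon$. The cost is within the claimed bound.

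*Entries in $J^k\setminus S^k$.* By symmetry, we may assume that $i_1\notin S$, so $r_{i_1}<\tau$. Choose uniform sign vectors $\mathbf y$, and measure $g(\mathbf y)$ on $J$ with noise $\tau$. The outcome $\hat g$ gives the estimator
$$Z=\hat g_{i_1}\prod_{l=2}^k(y_l)_{i_l},\qquad\mathbb EZ=A_{i_1,\dots,i_k},\qquad\mathbb EZ^2=r_{i_1}^2+\tau^2\le2\tau^2.$$
By Chebyshev's inequality, the mean of $\lceil8\tau^2/\varepsilon^2\rceil=\lceil8n^{k-1}\rceil$ independent copies has error at most $\varepsilon$ with probability $3/4$. The same measurements serve all entries. Taking the median of $O(\log(2+|J|))$ such means makes all entries accurate with probability $0.99$. The cost is
$$\widetilde O\big(n^{k-1}(1+1/\tau)\big)=\widetilde O\big(n^{k-1}+n^{(k-1)/2}/\varepsilon\big).$$

The total failure probability is below $1/3$. ∎

### 4.2 Estimating derivatives in $\ell_q$

**Theorem 4.3.** *Let $1\le q<\infty$, and let $n$ and $\beta$ be as in (1.1). Then $A$ can be estimated to $\ell_q$-error $\varepsilon$ with $\widetilde O(n^{k-1}+n^{k-\beta}/\varepsilon)$ queries.*

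*Proof.* Note that $k-\beta=(k-1)/2+\gamma$. If $n=d$, apply Theorem 4.2 with accuracy $\varepsilon d^{-\gamma}$.

Otherwise, $q>p=2k/(k+1)$ and $n^\beta=\kappa/\varepsilon$. For a small constant $c$, apply Theorem 4.2 with accuracy
$$\sigma=c\varepsilon n^{-\gamma}=c\kappa n^{-(k+1)/2}.$$
The effective dimension in that theorem is then $O(n)$, so the cost is as claimed.

Replace by zero every estimate of absolute value at most $2\sigma$. An entry that is set to zero has $|A_{\mathbf i}|\le3\sigma$, and an entry that is kept has $|A_{\mathbf i}|>\sigma$. So each error is at most $\min\{3\sigma,|A_{\mathbf i}|\}$. By (2.2),
$$\|\hat A-A\|_q^q\le(3\sigma)^{q-p}\|A\|_p^p=O\big(c^{q-p}\varepsilon^q\big).$$
This is at most $\varepsilon^q$ when $c$ is small enough. ∎

## 5 Quantum algorithm for Hessian estimation in operator norm

Here $k=2$ and $H=A$, so $r_i$ is the norm of row $i$. Short rows can together form a block of large operator norm. We handle such blocks by first finding their dominant column space.

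**Lemma 5.1** (Blocks with short rows). *There is a constant $c_0\in(0,1)$ with the following property. Let $|U|,|V|\le b$, and suppose that $r_i\le\tau$ for all $i\in U$, where $0<\tau\le c_0\delta$ and $\delta\le1$. Then $B=H_{U,V}$ can be estimated to operator-norm error $\delta$, with probability $0.9$, using*
$$\widetilde O\big(1/\tau+b\tau/\delta^2\big)$$
*queries.*

*Proof.* We may assume that $b$ is an integer and $b\ge200$. Pad $B$ with zero rows until it has $b$ rows. Measurements on these rows are simulated by generating the noise ourselves. Put $s=\lceil Cb\tau^2/\delta^2\rceil$ for a large constant $C$, and choose $c_0$ so small that $s\le b/4$.

*First pass.* Draw independent vectors $\omega_1,\dots,\omega_s\sim\mathcal N(0,I_V)$, and measure each $B\omega_j$ with noise $\tau$. The outcomes are the columns $Y_j$ of a matrix
$$Y=\Sigma^{1/2}G,\qquad\Sigma=BB^T+\tau^2I,$$
where $G$ is a $b\times s$ standard Gaussian matrix. Each diagonal entry of $\Sigma$ is at most $2\tau^2$. Let $\Pi$ be the orthogonal projection onto the range of $Y$. With probability at least $0.95$, the following three statements hold.

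1. For all $j$, we have $\|\omega_j\|_\infty=O(\sqrt{\log b})$ and $\|Y_j\|_\infty=O(\tau\sqrt{\log b})$.
2. The least singular value of $Y$ is at least $\tau\sqrt b/4$.
3. We have $\|(I-\Pi)B\|\le\delta/2$.

The first statement is a union bound, and we abort if it fails. The second follows from $\Sigma\succeq\tau^2I$ and (2.3) with $t=\sqrt b/4$. For the third, a unit vector $v$ orthogonal to the range of $Y$ satisfies
$$G^T\Sigma^{1/2}v=0\qquad\text{and}\qquad\|B^Tv\|_2\le\|\Sigma^{1/2}v\|_2.$$
So (2.4) gives $\mathbb E\|(I-\Pi)B\|=O(\sqrt{b\tau^2/s})=O(\delta/\sqrt C)$, and Markov's inequality applies. This pass costs $\widetilde O(s/\tau)$ queries.

*Second pass.* Since $H$ is symmetric, we can measure each $B^TY_j$ on $V$. We use noise $\eta=\delta\tau/16$. By the first statement, this costs $\widetilde O(s/\delta)$ queries in total. We obtain $Z=B^TY+\eta G'$ with $G'$ standard Gaussian, and we output
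$$\hat B=Y(Y^TY)^{-1}Z^T=\Pi B+\eta\,Y(Y^TY)^{-1}G'^T.$$
By (2.3), $\|G'\|\le2\sqrt b$ with probability $0.99$. The last term then has norm at most $8\eta/\tau=\delta/2$. Together with the third statement, this proves the error bound.

Since $\tau\le\delta$, the total cost is $\widetilde O(s/\tau)$, as claimed. ∎

**Theorem 5.2.** *Let $n=\min\{d,\kappa/\varepsilon\}$. Then $H$ can be estimated to operator-norm error $\varepsilon$ with $\widetilde O(n/\varepsilon)$ queries.*

*Proof.* By Lemma 4.1 with $\sigma=\varepsilon/(18\sqrt m)$, and by (2.3), a principal block of size $m$ can be estimated to error $\varepsilon/3$ with probability $0.99$. This uses $\widetilde O(m/\varepsilon)$ queries and settles the case $n=d$.

Suppose now that $n=\kappa/\varepsilon$. Define
$$L=\lceil\log_2(18K/\varepsilon)\rceil,\qquad\delta=\frac{\varepsilon}{18L},\qquad\tau_l=c_0\delta2^{-l}\quad(0\le l\le L).$$
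Apply Lemma 3.4 at each threshold with $\rho=1/(100(L+1))$. Let $S_l$ be the union of the sets found at $\tau_0,\dots,\tau_l$. Then $|S_l|=\widetilde O(\kappa/\tau_l)$. The cost of screening is $\widetilde O(1/\tau_L)=\widetilde O(\kappa/\varepsilon^2)$.

The entries outside $S_L\times S_L$ have squared Frobenius norm at most
$$2\sum_{i\notin S_L}r_i^2\le2\tau_LK\le\varepsilon^2/9.$$
We set them to zero. The block $S_0\times S_0$ has size $\widetilde O(n)$, and we estimate it to error $\varepsilon/3$ as above.

Put $U_l=S_l\setminus S_{l-1}$. The remaining entries are partitioned into the blocks $U_l\times S_l$ and $S_{l-1}\times U_l$ for $1\le l\le L$. The second block is the transpose of a submatrix of the first. Rows in $U_l$ have norm below $\tau_{l-1}$, so Lemma 5.1 applies to $U_l\times S_l$ with $\tau=\tau_{l-1}$. Its cost is
$$\widetilde O\big(1/\tau_{l-1}+\kappa/\delta^2\big)=\widetilde O(\kappa/\varepsilon^2).$$
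After amplification, with probability $0.99$ each of these $2L$ blocks has error at most $3\delta$. Their total error is at most $6L\delta=\varepsilon/3$. The three errors sum to at most $\varepsilon$, and $\kappa/\varepsilon^2=n/\varepsilon$. ∎

## 6 Lower bounds analysis

Let $m\ge1$ be an integer with $km\le d$, and put $N=m^k$. We view $B\in\{\pm1\}^{[m]^k}$ as a $k$-linear form on $k$ disjoint groups of $m$ variables. The first lemma combines the Kahane–Salem–Zygmund estimate with a greedy packing.

**Lemma 6.1.** *There is a set $\mathcal P$ of at least $e^{N/8}/2$ sign tensors, containing a pair $\pm B$, with the following properties. Any two members differ in at least $N/4$ entries. Every member is bounded by $C_km^{(k+1)/2}$ on the closed polydisc, where $C_k=2^k\sqrt{6k}$.*

*Proof.* For random $B$ and fixed sign vectors, Hoeffding's inequality gives
$$\Pr\Big[|B(x_1,\dots,x_k)|>\sqrt{2N(km+2)}\Big]\le2e^{-km-2}.$$
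There are $2^{km}$ choices of sign vectors. So at least half of all tensors are bounded by $\sqrt{6k}\,m^{(k+1)/2}$ on the real cube. Splitting each argument into real and imaginary parts costs a factor $2^k$.

Again by Hoeffding's inequality, a Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ elements. Select the members greedily, starting with a pair $\pm B$. ∎

For $\sigma>0$, put
$$f_B(z)=\sigma B(z^{(1)},\dots,z^{(k)}),\qquad M=C_k\sigma m^{(k+1)/2},$$
so that $|f_B|\le M$ for $B\in\mathcal P$. Consider a $T$-query algorithm that identifies $B\in\mathcal P$ with probability at least $2/3$. After deferring measurements, its final state is
$$\psi_B=U_TO_B\cdots U_1O_BU_0|0\rangle,$$
where $O_B$ is the query to $f_B$. This is followed by a POVM $\{E_B\}$.

**Lemma 6.2** (cf. [19, 20]). *If every $\psi_B$ is within distance $1/10$ of a fixed subspace $\mathcal V$, then $\dim\mathcal V\ge e^{N/8}/4$.*

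*Proof.* Let $\Pi$ be the projection onto $\mathcal V$. Then
$$\operatorname{tr}(\Pi E_B\Pi)\ge\|E_B^{1/2}\Pi\psi_B\|^2\ge\big(\sqrt{2/3}-1/10\big)^2>1/2.$$
Summing over $B$ gives $\dim\mathcal V\ge|\mathcal P|/2$. ∎

For Section 7, we also consider queries to the self-inverse block-encoding
$$W_B=\bigoplus_{x\in\{\pm1\}^d}\begin{pmatrix}f_B(x)&\sqrt{1-f_B(x)^2}\\ \sqrt{1-f_B(x)^2}&-f_B(x)\end{pmatrix}.\tag{6.1}$$

**Proposition 6.3.** *Every such algorithm satisfies*
$$\text{(a)}\quad T=\Omega(N/M),\qquad\qquad\text{(b)}\quad T=\Omega\Big(\frac{m^{k-1}}{\log(2+NM)}\Big).$$
*If $M\le1/2$, then (a) also holds for controlled queries to $W_B$.*

*Proof.* For both kinds of oracle, $\|O_B-O_{-B}\|\le2M$. Distinguishing $B$ from $-B$ requires $\|\psi_B-\psi_{-B}\|\ge1/3$. Hence $TM\ge1/6$, and in particular $T\ge1$. This proves both claims for $N<2000$, so assume that $N\ge2000$.

(a) Expand $O_B=\sum_jO_B^{(j)}$, where $O_B^{(j)}$ is homogeneous of degree $j$ in the entries of $B$. For phase queries, $\|O_B^{(j)}\|\le M^j/j!$. For (6.1), the binomial series gives $\|O_B^{(j)}\|\le M^j$. Since $-\ln(1-u)\le2u$ for $0\le u\le3/4$, in both cases
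$$\sum_j(3/2)^j\|O_B^{(j)}\|\le e^{3M}.$$
Multiplying $T$ such series shows that the homogeneous parts of the final state satisfy
$$\sum_j(3/2)^j\|\psi_B^{(j)}\|\le e^{3TM}.$$
Take $D=\lceil8TM\rceil+6$. The terms of degree above $D$ have total norm at most $(2/3)^De^{3TM}<1/10$.

The entries of $B$ are signs, so the remaining terms form a multilinear polynomial of degree at most $D$ with vector coefficients. These coefficients span a space of dimension at most $\sum_{j\le D}\binom Nj$. If $D\le N/100$, this dimension is at most
$$(100e)^{N/100}<e^{N/8}/4,$$
contradicting Lemma 6.2. Thus $8TM>N/100-7\ge N/200$.

(b) We may assume that $T\le N$. Put $\delta=1/(1+10(k+1)NM)$. Partition the closed unit disc into at most $(4/\delta)^2$ sets of diameter at most $\delta$. Apply this partition to $w$ and to each of the $km$ relevant coordinates of $z$. This gives at most $\Lambda=(4/\delta)^{2km+2}$ cells.

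By multilinearity, $wf_B(z)$ varies by at most $(k+1)\delta M\le1/(10N)$ on a cell. Replace it by its value at a fixed point of each cell. The final state then moves by at most $1/10$.

The modified query has the form $\sum_ce^{i\phi_c(B)}\Pi_c$, where the projections $\Pi_c$ do not depend on $B$. So the modified final state lies in the span of the at most $\Lambda^T$ vectors
$$U_T\Pi_{c_T}\cdots U_1\Pi_{c_1}U_0|0\rangle.$$
Lemma 6.2 gives $T(2km+2)\ln(4/\delta)\ge N/8-\ln4$, which proves (b). ∎

**Theorem 6.4.** *For each norm in Theorem 1.3 and for $\varepsilon\le1/(10C_k)$, Problem 1.1 requires*
$$\Omega\Big(\frac{n^{k-1}}{\log(n\kappa/\varepsilon)}+\frac{n^{k-\beta}}{\varepsilon}\Big)$$
*queries, where $n$ and $\beta$ are as in (1.1).*

*Proof.* Put $\sigma=5\varepsilon m^{-\gamma}$, so that $M=5C_k\varepsilon m^\beta$. Let $m$ be the largest integer with $m\le d/k$ and $M\le\kappa/2$. The value $m=1$ is admissible, and $m=\Theta(n)$. Every $f_B$ with $B\in\mathcal P$ belongs to $\mathcal F_d(\kappa)$.

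The tensor $D^kf_B(0)$ contains $\sigma B$ as a block. For distinct $B,B'\in\mathcal P$,
$$\sigma\|B-B'\|_q\ge2\sigma(N/4)^{1/q}\ge\sigma m^\gamma/2>2\varepsilon.$$
In the operator-norm case,
$$\sigma\|B-B'\|\ge\sigma\|B-B'\|_F/\sqrt m\ge\sigma\sqrt m>2\varepsilon.$$
So an estimate with error $\varepsilon$ identifies $B$. Apply Proposition 6.3, noting that $N/M=m^{k-\beta}/(5C_k\varepsilon)$. ∎

Together with Sections 4 and 5, this proves Theorems 1.2 and 1.3. When $\kappa=O(1)$ and $\beta>0$, we have $n^\beta=O(1/\varepsilon)$. The term $n^{k-\beta}/\varepsilon$ then dominates, and the complexity becomes
$$\widetilde\Theta\big(\min\{d^{k-\beta}/\varepsilon,\ \varepsilon^{-k/\beta}\}\big).\tag{6.2}$$

## 7 Learning bounded polynomials on the Boolean cube

*Proof of Theorem 1.4.* Identify $f$ with its multilinear extension, which is bounded by $1$ on $[-1,1]^d$. For $z=u+iv\in\mathbb D^d$, the polynomial $h(a,b)=f(au+bv)$ has degree at most $k$. It is bounded by $1$ on the real set $|a|+|b|\le1$. All norms on this finite-dimensional space of polynomials are equivalent, so $|f(z)|=|h(1,i)|=O(1)$. Thus $f\in\mathcal F_d(\kappa)$ for a constant $\kappa$ depending only on $k$.

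For $x\in[-1,1]^d$, let $p_x$ be the product distribution on $\{\pm1\}^d$ with mean $x$. Then $f(x)=\sum_sp_x(s)f(s)$. Conjugate the given block-encoding by a unitary satisfying
$$|x\rangle|0\rangle\mapsto|x\rangle\sum_s\sqrt{p_x(s)}\,|s\rangle.$$
This yields a block-encoding of $\operatorname{diag}(f(x))$ on any finite set of real points in the cube. By Hamiltonian simulation [24], $O(\log(1/\rho))$ controlled uses of it and its inverse implement $|x\rangle\mapsto e^{\pm if(x)}|x\rangle$ to error $\rho$. Our algorithms need only these real queries.

The Fourier coefficients of degree $j\ge1$ are entries of $D^jf(0)$. For each $j\le k$, apply Theorem 4.2, or Theorem 4.3 with $q=2$, with accuracy $\Theta(\varepsilon)$ and constant amplification. Estimate $f(0)$ by phase estimation with $O(1/\varepsilon)$ phase queries. By (6.2), the order $j=k$ dominates the cost. Here $\beta=(k+1)/2$ for the max norm and $\beta=1/2$ for $\ell_2$. Parseval's identity converts $\ell_2$-error into $L^2$-error. This proves both upper bounds.

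For the lower bounds, take the family in the proof of Theorem 6.4 with $\kappa=1$, so that $M\le1/2$. The nonzero Fourier coefficients of $f_B$ are exactly the entries of $\sigma B$. Either learning guarantee therefore identifies $B$. Apply Proposition 6.3(a) to the block-encoding (6.1). ∎

## 8 Conclusions

We determined how the size of an analytic function controls the quantum cost of its derivatives. The ratio $\kappa/\varepsilon$ sets an effective dimension, and random multilinear forms of that dimension are the hardest instances up to logarithmic factors. Our results concern queries inside the polydisc and derivatives of fixed order. They leave the following questions open.

- **What is the cost in operator norm for $k\ge3$?** The algorithm of Section 5 is specific to matrices. Does $\widetilde O(\varepsilon^{-2})$ suffice for every fixed order when $\kappa=1$?
- **Which logarithmic factors are necessary?** The lower bound in (6.2) has none, while our algorithms lose a power of the logarithm that grows with $k$.
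- **What happens when $k$ grows?** We did not optimize the dependence on $k$. A sharp version of Theorem 1.4 for growing degree would need a more economical polarization.
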